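\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage{tikz}
\usepackage[ruled,lined,linesnumbered,noend]{algorithm2e}
\usepackage{hyperref}

\newcommand{\Old}{\textsf{Bucketing}\xspace}
\newcommand{\New}{\textsf{ChainBucketing}\xspace}
\newcommand{\OPT}{\ensuremath{\mathsf{OPT}}\xspace}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\nxt}{next}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof of the $2H_{\min\{k,\ell\}}$ Bound\\ for Dependency-Aware Online Caching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In dependency-aware caching, the items are the nodes of a directed acyclic graph, and the cache must be closed under reachability.
The main theorem of Dallot, Jafari Fesharaki, Pacut and Schmid (2024) states a randomized competitive ratio of $2H_{\min\{k,\ell\}}$ for this problem, without bypassing and against the oblivious adversary.
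Here $k$ is the cache size and $\ell$ is the largest number of mutually unreachable items.

First, we give a short proof of this bound, with the same constant and for every dependency graph, using a modified version of their algorithm \Old in which every bucket is a chain.
The analysis consists of one induction on the number of buckets and the classic count over two consecutive phases.

Second, we show that a modification cannot be avoided.
As given in their pseudo-code, \Old has competitive ratio at least $(k+2)/3$ on a star with two additional isolated items, for every $k\ge3$.
\end{abstract}

\section{Introduction}

A router that caches a forwarding rule must also cache the rules that override it~\cite{cacheflow}.
Dallot et al.~\cite{dallot} model such requirements by a directed acyclic graph: whenever an item is cached, so is everything reachable from it (see Figure~\ref{fig:star}).
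They propose a randomized algorithm, \Old, and their main theorem~\cite[Theorem~6]{dallot} states that it is $2H_{\min\{k,\ell\}}$-competitive.
Here $k$ is the cache size, $\ell$ is the largest number of mutually unreachable items, and $H_j$ is the $j$-th harmonic number.

The purpose of this paper is to obtain this ratio by an argument as short as the usual one for caching without dependencies.
One caveat is needed.
Read as a statement about the exact pseudo-code in~\cite{dallot}, the theorem is false, as we show in Section~\ref{sec:counter}.
We therefore repair the algorithm, and prove the stated guarantee in full for the repaired version.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[item/.style={draw,circle,minimum size=8mm,inner sep=0pt},
                    cached/.style={item,fill=black!20}]
\node[cached] (z) at (3,1.4) {$z$};
\foreach \i in {1,2,3,4} {
  \node[cached] (u\i) at (1.2*\i,0) {$u_{\i}$};
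  \draw[->,thick] (z) -- (u\i);
}
\node[item] at (6.8,0) {$a$};
\node[item] at (8,0) {$b$};
\end{tikzpicture}
\caption{A dependency graph and a full cache (gray) for $k=5$. No leaf $u_i$ may be evicted before $z$ is.}
\label{fig:star}
\end{figure}

\subsection{Motivation: Buckets That Are Chains}

\Old groups the cached items into buckets and evicts from a uniformly random bucket.
One would like each bucket to be a wrong choice only until the mistake is discovered: a request for an evicted item should eliminate the bucket that it came from.
This fails for the buckets of~\cite{dallot}.
In Figure~\ref{fig:star} all gray items form one bucket, and a request for one leaf does not affect the other leaves.

The property does hold if the bucket is a chain and we evict its top item, or any ancestor of that item.
A request that needs the evicted item then needs the whole bucket.
By that time it has also become impossible to use any bucket whose top item was needed earlier.
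Since the bucket was drawn uniformly, a mistake eliminates at least half of the buckets on average, and the harmonic bound follows.

\subsection{Related Work}

Fiat et al.~\cite{fiat} proved that Random Mark is $2H_k$-competitive for classic caching, and that no randomized algorithm beats $H_k$.
Marks, phases, clean and stale fetches, and the lower bound on the offline cost all come from their work.
We use that lower bound in its two-phase form (see, e.g.,~\cite{young}).

Lykouris and Vassilvitskii~\cite{lv} analyze marking algorithms by following the sequence of evictions that each clean fetch sets off, and bound its expected length by a harmonic number when evictions are uniformly random; see also Rohatgi~\cite{rohatgi}.
Our Lemma~\ref{lem:thread} carries their argument over from single items to buckets.
We call their eviction chains \emph{threads}, to avoid a clash with chains of items.

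Competitive caching with dependencies began with Bienkowski et al.~\cite{tree}, who treat trees in a model where requests may be bypassed.
The closest work to ours is that of Dallot et al.~\cite{dallot}.
From it we take the model, the idea of drawing a random bucket, the order of fetches, and the rule that the current request stays protected when a new phase begins.
For prefix trees, where the dependencies of each item form a path, Wu et al.~\cite{wu} give a logarithmic ratio by evicting a random unmarked leaf.
For the same graphs, Zhang~\cite{zhang} studies the offline optimum using an observation that we also use: an item is never needed before its dependencies are.

\subsection{Contributions}

First, we prove that our variant \New is $2H_{\min\{k,\ell\}}$-competitive against the oblivious adversary, for every dependency graph in the model without bypassing (Theorem~\ref{thm:main}).
The analysis in~\cite{dallot} refines requests into pseudo-requests and phases into fragments.
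It counts evictions and stale fetches for each pair of a fragment and a bucket, solves the resulting inequalities by a strengthened induction, and reorders the offline solution in order to invoke~\cite{fiat}.
None of these steps is needed here, and our only calculation is the identity $1+(H_0+\dots+H_{m-1})/m=H_m$.
The only result that we quote is Dilworth's theorem.
It serves just to bound the number of chains by $\ell$, and the ratio $2H_k$ is obtained without it.

Next, we prove that the original \Old is at best $(k+2)/3$-competitive for $k\ge3$, already on a forest (Theorem~\ref{thm:counter}).
This explains why we change the algorithm; the proof of Theorem~\ref{thm:main} does not use it.

\section{Organization}

Section~\ref{sec:prelim} fixes the model and the notation.
Section~\ref{sec:alg} describes the algorithm, Section~\ref{sec:proof} bounds its competitive ratio, and Section~\ref{sec:counter} gives the lower bound for the original algorithm.
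Section~\ref{sec:concl} concludes.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Model}

We use the model of~\cite{dallot}.
The items are the nodes of a finite directed acyclic graph $G$, known in advance.
Let $T(x)$ be the set of items reachable from $x$, including $x$; we assume $|T(x)|\le k$.
The cache must always be \emph{feasible}: it holds at most $k$ items, and it contains $T(x)$ whenever it contains $x$.
Requests $\sigma=\sigma_1,\sigma_2,\dots$ arrive online, and $\sigma_t$ must be in the cache when it is served.
A fetch costs $1$ and an eviction is free.

The adversary is oblivious, so $\sigma$ is a finite sequence fixed independently of the random choices.
We compare with an optimal offline algorithm \OPT, of cost $\OPT(\sigma)$, that starts from the same feasible cache.

\subsection{Notation}

We call $y$ an \emph{ancestor} of $x$ if $x\in T(y)$; in particular, $x$ is its own ancestor.
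We fix a total order $\tau$ in which every item comes after all other items reachable from it.
We write $H_j=1+\frac12+\dots+\frac1j$ and $H_0=0$.

Reachability is a partial order, and a \emph{chain} is a set of pairwise comparable items.
The parameter $\ell$, defined in~\cite{dallot} as the size of a maximum independent set in the transitive closure of $G$, is the size of a largest antichain.
Dilworth's theorem~\cite{dilworth} says that a finite partial order whose largest antichain has size $\ell$ can be partitioned into $\ell$ chains.
We fix such a partition of the items.

\section{Dependency-Aware Caching with Chains as Buckets}

\subsection{The Randomized Algorithm \New}
\label{sec:alg}

The algorithm keeps a set of \emph{marked} items, which initially equals the cache.

\begin{definition}
A \emph{bucket} is the set of unmarked cached items in one chain of the partition, provided that this set is not empty.
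Its \emph{top} is its item with maximum $\tau$.
\end{definition}

There are at most $\min\{k,\ell\}$ buckets, and a bucket with top $x$ is contained in $T(x)$.
To make room, \New draws a random bucket and evicts a highest cached ancestor of its top; see Algorithm~\ref{alg:main}.
The run starts in phase~$0$.

\SetKwFor{When}{when}{do}{endwhen}
\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\New}
\label{alg:main}
\When{$v$ is requested}{
  mark all items of $T(v)$\;
  \ForEach{uncached $w\in T(v)$, in increasing $\tau$}{
    \If{the cache is full}{
      \If{all cached items are marked}{
        start a new phase: unmark all items outside $T(v)$\;
      }
      draw a bucket uniformly at random, and let $x$ be its top\;
      evict the cached ancestor $y$ of $x$ with maximum $\tau$\;
    }
    fetch $w$\;
  }
}
\end{algorithm}

Apart from the exact moment at which a phase starts, this differs from \Old in two ways.
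The buckets are chains rather than sets $T(x)$.
Also, when the top of a bucket cannot be evicted, we evict an ancestor of it rather than discard the bucket.

\paragraph{Feasibility.}
A bucket exists at every draw, because right after a new phase starts at most $|T(v)\setminus\{w\}|<k$ cached items are marked.
The marked set is closed under reachability and $x$ is unmarked, so $y$ is unmarked.
In particular, no item of $T(v)$ is evicted, and the dependencies of $w$ are present when $w$ is fetched.
Finally, $y$ has no cached ancestor other than itself, by the maximality in its choice.

\subsection{Proof of the Competitiveness of \New}
\label{sec:proof}

Fix $\sigma$.
Fetched items are marked and only unmarked items are evicted.
Hence, within a phase, a fetched item stays in the cache and \emph{no item ever joins a bucket}.

A fetch is \emph{stale} if its item was evicted earlier in the same phase, and \emph{clean} otherwise.
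Let $C$ be the number of clean fetches in the whole run.

\subsubsection{Upper Bound for a Thread}

If $y$ is evicted to make room for $w$ and is fetched again in the same phase, we call that fetch of $y$ the \emph{successor} of the fetch of $w$.
Every fetch has at most one successor, and every stale fetch is the successor of exactly one fetch.
Following successors thus partitions all fetches into $C$ \emph{threads}, each starting with a clean fetch.

\begin{lemma}
\label{lem:thread}
Condition on any history that ends just before the draw for some fetch, with $m$ buckets present.
The expected length of the thread from this fetch on, including it, is at most $H_m$.
\end{lemma}

\begin{proof}
We use strong induction on $m$.
Let $\nxt(x)$ be the position in $\sigma$ of the first future request $v$ with $x\in T(v)$, or $\infty$ if there is none.
Before the draw, number the buckets $B_1,\dots,B_m$ so that their tops satisfy
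\[
\nxt(x_1)\ge\nxt(x_2)\ge\dots\ge\nxt(x_m).
\]
Suppose that $B_j$ is drawn, that $y$ is evicted, and that the fetch has a successor, made for request $\sigma_t$.
Then $x_j\in T(y)\subseteq T(\sigma_t)$, so $t\ge\nxt(x_j)\ge\nxt(x_i)$ for all $i\ge j$.
As $B_i\subseteq T(x_i)$, all items of $B_j,\dots,B_m$ are marked before the successor's draw.
That draw lies in the same phase, so it is among at most $j-1$ buckets.
(For $j=1$ this means that there is no successor.)

By induction, given that $B_j$ is drawn, the thread has at most $H_{j-1}$ further fetches in expectation.
Since $j$ is uniform, the expected length is at most
\[
1+\frac1m\sum_{j=1}^{m}H_{j-1}
=1+\frac1m\sum_{i=1}^{m}\frac{m-i}{i}
=H_m.\qedhere
\]
\end{proof}

\subsubsection{A Lower Bound for the Offline Algorithm}

\begin{lemma}
\label{lem:opt}
In every run, $C\le 2\,\OPT(\sigma)$.
\end{lemma}

\begin{proof}
Let the phases be $0,\dots,p$, and let phase $i\ge1$ start during request $\sigma_{s_i}$.
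Put $s_0=0$ and $s_{p+1}=|\sigma|$.
Let $K_t$ be the cache of \OPT when it serves $\sigma_t$, with $K_0$ the initial cache.
Let $O_i$ be its cost for the requests $\sigma_t$ with $s_i<t\le s_{i+1}$.
Every item that carries a mark in phase $i$ lies in some $K_t$ with $s_i\le t\le s_{i+1}$.

Let $C_i$ be the number of clean fetches in phase $i$.
They bring in $C_i$ distinct marked items, none of which was cached when the phase started.
Hence $C_0\le O_0$.
For $i\ge1$, the $k$ items cached at the start of phase $i$ all carried marks in phase $i-1$.
So the sets $K_t$ with $s_{i-1}\le t\le s_{i+1}$ together contain at least $k+C_i$ items.
The first of these sets contains at most $k$, and therefore $C_i\le O_{i-1}+O_i$.
Summing over $i$ gives the claim.
\end{proof}

\subsubsection{The Competitive Ratio}

\begin{theorem}
\label{thm:main}
For every dependency graph and every request sequence $\sigma$, the expected cost of \New is at most $2H_{\min\{k,\ell\}}\cdot\OPT(\sigma)$.
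That is, in the model without bypassing, \New is $2H_{\min\{k,\ell\}}$-competitive against the oblivious adversary.
\end{theorem}

\begin{proof}
Let $H=H_{\min\{k,\ell\}}$.
Let $L_j$ be the length of the thread started by the $j$-th clean fetch, and $L_j=0$ if $C<j$.
A fetch that needs no eviction forms a thread of length $1\le H$.
For any other fetch, the history before its draw determines whether it is the $j$-th clean fetch, so Lemma~\ref{lem:thread} applies.
Hence $\E[L_j]\le H\cdot\Pr[C\ge j]$.
By Lemma~\ref{lem:opt}, the expected cost is
\[
\sum_{j\ge1}\E[L_j]\le H\cdot\E[C]\le 2H\cdot\OPT(\sigma).\qedhere
\]
\end{proof}

The proof works for any partition into chains, with $\ell$ replaced by the number of chains.
In particular, the partition into single items gives the ratio $2H_k$ without Dilworth's theorem.

\subsection{A Lower Bound for the Original \Old}
\label{sec:counter}

We recall \Old as specified in~\cite[Algorithm~1]{dallot}.
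It keeps a pool of sets of cached items, also called buckets.
A bucket is \emph{frozen}, and leaves the pool, once it is empty or its item with maximum $\tau$ cannot be feasibly evicted.
On a request to $v$, the algorithm does the following for each $w\in T(v)$ in increasing $\tau$.
\begin{enumerate}
\item It deletes $T(v)$ from all buckets.
\item If the pool is empty, it creates a bucket $T(x)$ for each cached $x$ with no other cached ancestor, and deletes $T(v)$ from these buckets.
\item If $w$ is missing, it fetches $w$. When the cache is full, it first evicts the item with maximum $\tau$ in a uniformly random bucket, and deletes that item from all buckets.
\end{enumerate}

\begin{theorem}
\label{thm:counter}
For every $k\ge3$ there is a forest on $k+2$ items on which, for every choice of $\tau$, the competitive ratio of \Old against the oblivious adversary is at least $(k+2)/3$.
\end{theorem}

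\begin{proof}
Take a root $z$ with edges to $k-1$ leaves $u_1,\dots,u_{k-1}$, numbered in increasing $\tau$, and two isolated items $a$ and $b$ (Figure~\ref{fig:star}).
Request $z$, and then repeat $N$ times the round
\[
a,\ b,\ u_{k-1},\ u_{k-2},\ \dots,\ u_2,\ z.
\]
After a request to $z$, the cache is exactly $T(z)$.
The pool is then empty, since buckets contain only cached items outside $T(z)$.

The request to $a$ therefore creates the single bucket $T(z)$ and evicts $z$.
From then on the bucket consists of leaves that can all be evicted, so it remains the only bucket until it is empty.
The request to $b$ evicts $u_{k-1}$.
For $i=k-1,\dots,2$, the request to $u_i$ is a miss and evicts $u_{i-1}$.
Finally, the request to $z$ fetches $u_1$ and $z$.
Each round thus costs $2+(k-2)+2=k+2$ with probability one.

An offline algorithm keeps all leaves and uses its remaining slot for $a$, $b$ and $z$ in turn.
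It pays at most $k+3N$ in total.
Letting $N$ grow proves the claim, whatever additive constant is allowed.
\end{proof}

For $k\ge20$ we have $(k+2)/3>2H_k$, which contradicts the literal statement of~\cite[Theorem~6]{dallot}.
The example also locates a faulty step.
The proof of~\cite[Theorem~5]{dallot} assumes that fetching an evicted item again freezes the bucket it came from.
Above, one bucket accounts for $k-2$ such fetches in a single phase.

\section{Conclusions and Future Directions}
\label{sec:concl}

With chains as buckets, the ratio $2H_{\min\{k,\ell\}}$ follows from two standard arguments for classic caching.
We have treated only the model without bypassing.
The analysis of bypassing in~\cite{dallot} invokes their Theorem~5, so a natural next step is to revisit it with the eviction rule of \New.

\end{document}
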